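# Risk Optimality of the Covariance Geometry by Pairing Opposite Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Saha and Gopalan showed that, under Gaussian reward noise, the local quadratic trust region least likely to degrade a reference policy is the one weighted by the reward covariance. We give a short proof by symmetry. Every such update fails on at least one of two opposite reward observations, and the covariance update fails only on the less likely one. The inequality follows without computing the competing update or either risk. We also prove the equality condition, and show that it must be read at the noiseless reward. The same argument covers non-quadratic symmetric trust regions.

## 1 Introduction

Alignment from human feedback (Christiano et al., 2017) improves a reference policy by maximizing a learned reward inside a trust region. Since that reward is noisy, the update may fail to improve the true reward. Banerjee, Saha and Gopalan (2024), henceforth BSG, call the probability of this event the *risk*. Their main result, Theorem 4.3, states that among small trust regions $\frac12\|\pi-\pi_0\|_H^2\le\epsilon$, the risk is least when $H$ is the noise covariance $\Sigma$.

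**Challenges in Comparing Geometries.** The proof of BSG evaluates the risk of every geometry and then minimizes it. It constructs a Riesz representative of the reward on the admissible deviations and solves the constrained problem by Lagrange multipliers. Self-adjointness then turns the failure event into a half-space, whose Gaussian measure is written in terms of an angle. Finally, Cauchy–Schwarz minimizes that angle.

**Example Illustration.** A small case suggests that the comparison needs less. Suppose two moves have true gains $\mu=(1,1)$, observed with standard Gaussian noise. On observing $z$, a circular trust region steps along $(z_1,z_2)$, while the ellipse $u_1^2+3u_2^2\le1$ steps along $(z_1,z_2/3)$. At $z=(-1,2)$ the circle gains and the ellipse loses. At $-z$ both steps reverse, and so do the outcomes. Each update therefore fails once on this pair. However, $z$ has $e^2$ times the density of $-z$, so the circle's failure costs less. This raises the question:

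*Does the covariance geometry do at least as well on every pair of opposite observations?*

**Contributions.** It does, and we draw three consequences. First, we obtain a self-contained proof of the theorem of BSG that needs no auxiliary lemma, multiplier, risk formula or optimization over directions. The competitor's direction is computed only to identify the case of equality. Second, we make that case precise. The condition concerns the deviations at the true reward, which is what the argument of BSG establishes, and it is false if read for the random deviations. Third, since the inequality uses only the symmetry of the competitor, it extends to all symmetric trust regions.

**Related Work.** Banerjee, Saha and Gopalan (2025) compare the covariance and Euclidean geometries for diagonal $\Sigma$. The only proof we know for general $H$ and $\Sigma$ is that of BSG. Its last stage, choosing a fixed direction to minimize a probability of loss, goes back to the safety-first criterion of Roy (1952), and appears in optimization in Le Roux et al. (2007) and Nguyen et al. (2022). Our proof uses a different classical idea: the pointwise comparison of densities behind the lemma of Neyman and Pearson (1933), in its form for two equally likely opposite signals. Neither that comparison nor the whitening that precedes it is new. Whitening alone would also shorten the proof of BSG. Our contribution is to notice that pairing then replaces the evaluation and minimization of the risk.

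## 2 Preliminaries

**Notation.** The sets $\mathcal X$ of prompts and $\mathcal Y$ of responses are finite, and $N=|\mathcal X||\mathcal Y|$. Fix a positive distribution $\rho$ on $\mathcal X$. A policy is a vector $\pi\in\mathbb R^N$ with $\pi\ge0$ and $\sum_y\pi(x,y)=\rho(x)$ for each $x$. The reference policy $\pi_0$ has smallest entry $q_{\min}>0$. We write $\|d\|_H^2=d^\top Hd$, and $|\cdot|$ for the Euclidean norm.

### 2.1 Mathematical Model

The model and definitions are those of BSG.

**Assumption 2.1 (Gaussian rewards).** The optimizer observes $R\sim\mathcal N(r^*,\Sigma)$, where $r^*$ is the true reward and $\Sigma$ is positive definite.

**Definition 2.2 (Risk).** An update $\pi=\pi(R)$ *fails* if $r^{*\top}(\pi-\pi_0)\le0$, and *succeeds* otherwise. Its risk, $\mathrm{Risk}(\pi)$, is the probability that it fails.

**The optimization problem.** For a symmetric positive definite matrix $H$ and a radius $\epsilon_H>0$, let

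$$
\pi_H(R)=\arg\max\Big\{R^\top\pi:\ \pi\text{ a policy},\ \tfrac12\|\pi-\pi_0\|_H^2\le\epsilon_H\Big\}. \tag{1}
$$

Its deviation is $d_H(R)=\pi_H(R)-\pi_0$.

## 3 Risk Optimal Geometry by Pairing

This section contains the whole proof. We choose coordinates in which the noise is standard, so that the covariance trust region is a ball. We then compare the two updates one pair of observations at a time.

**Admissible Deviations.** Normalization confines deviations to the subspace

$$
\mathcal T=\Big\{d\in\mathbb R^N:\ \sum_y d(x,y)=0\text{ for each }x\Big\}.
$$

**Definition 3.1 (Interior radius).** We call $\epsilon_H$ interior when $0<2\epsilon_H<\lambda_{\min}(H)\,q_{\min}^2$.

At such a radius, $\|d\|_H^2\le2\epsilon_H$ gives $|d|^2\le2\epsilon_H/\lambda_{\min}(H)<q_{\min}^2$, so $\pi_0+d>0$. The feasible deviations in (1) are therefore exactly the $d\in\mathcal T$ with $\|d\|_H^2\le2\epsilon_H$.

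**Theorem 3.2 (BSG, Theorem 4.3).** *Under Assumption 2.1, suppose that $r^*$ differs on two responses to some prompt. For any symmetric positive definite $H$, and any interior radii $\epsilon_H$ and $\epsilon_\Sigma$,*

$$
\mathrm{Risk}(\pi_\Sigma)\le\mathrm{Risk}(\pi_H).
$$

*Equality holds if and only if $d_H(r^*)$ is a positive multiple of $d_\Sigma(r^*)$.*

*Proof.* **Step 1: coordinates.** Let the columns of $B$ be a basis of $\mathcal T$ with $B^\top\Sigma B=I$. Write $d=Bu$, and set

$$
Z=B^\top R,\qquad \mu=B^\top r^*,\qquad M=B^\top HB .
$$

Then $Z\sim\mathcal N(\mu,I)$. Also $\mu\ne0$, because moving mass between the two given responses changes the true reward.

On observing $Z=z$, the update $\pi_H$ maximizes $z^\top u$ over the ellipsoid $u^\top Mu\le2\epsilon_H$, and it fails when $\mu^\top u\le0$. An ellipsoid is compact and strictly convex, so for $z\ne0$ the maximizer $u_H(z)$ is unique and continuous in $z$. For $H=\Sigma$ the ellipsoid is a ball, and $u_\Sigma(z)$ is a positive multiple of $z$.

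**Step 2: pairing.** Let $p$ be the density of $Z$, and let $U=\{z:\mu^\top z>0\}$. Apart from a hyperplane, the observations split into pairs $\{z,-z\}$ with $z\in U$. On each pair:

- $p(z)>p(-z)$, since $z$ is closer to $\mu$ than $-z$ is.
- $\pi_\Sigma$ fails at $-z$ and not at $z$.
- $\pi_H$ fails at least once, since the symmetry of the ellipsoid gives $u_H(-z)=-u_H(z)$.

Writing $f$ for the indicator that $\pi_H$ fails, we obtain

$$
\mathrm{Risk}(\pi_H)=\int_U\big[f(z)p(z)+f(-z)p(-z)\big]\,dz\ \ge\ \int_Up(-z)\,dz=\mathrm{Risk}(\pi_\Sigma). \tag{2}
$$

**Step 3: equality.** The bracket in (2) exceeds $p(-z)$ exactly when $f(z)=1$. So equality holds if and only if $\pi_H$ succeeds almost everywhere on $U$.

The substitution $w=M^{1/2}u$ turns the ellipsoid into a ball and the objective vector into $M^{-1/2}z$. Hence $u_H(z)$ is a positive multiple of $M^{-1}z$, and $\pi_H$ succeeds on the half-space $\{z:(M^{-1}\mu)^\top z>0\}$. This half-space either equals $U$ or misses an open wedge of $U$. Equality thus holds precisely when $M^{-1}\mu$ is a positive multiple of $\mu$. These two vectors are the directions of $u_H(\mu)$ and $u_\Sigma(\mu)$, which are the coordinates of $d_H(r^*)$ and $d_\Sigma(r^*)$. ∎

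**Remark 3.3 (Reading the equality condition).** BSG phrase the condition as proportionality of the two deviations, without naming the reward at which they are evaluated. Their proof derives proportionality of the directions induced by $r^*$, which is the condition above.

For the random deviations, "only if" is false. Take one prompt with three responses, and

$$
\Sigma=I,\qquad H=\mathrm{diag}(1,1,4),\qquad r^*=(1,-1,0).
$$

The basis $(1,-1,0)/\sqrt2$, $(1,1,-2)/\sqrt6$ gives $M=\mathrm{diag}(1,3)$ and $\mu=(\sqrt2,0)$. The two updates point along $(Z_1,Z_2/3)$ and $(Z_1,Z_2)$, which are almost surely not parallel. Yet both fail exactly when $Z_1\le0$, so their risks agree. Proposition 4.1 shows what proportionality of the random deviations does characterize.

**Remark 3.4 (Connection with testing).** Multiply $Z$ by a fair random sign, run the update on the result, and guess the sign from the true gain. For an update with no ties, the error probability of this guess is the risk. Inequality (2) says that the covariance geometry carries out the likelihood-ratio test.

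**Remark 3.5 (Other noise laws).** The proof used only that the density of $Z$ is a strictly decreasing function of $|z-\mu|$. It therefore applies unchanged to multivariate Student rewards with location $r^*$ and scale matrix $\Sigma$.

### 3.1 Parameterized policies

A linearized parameterization restricts deviations to the range of its Jacobian $J$, whose columns lie in $\mathcal T$. For a symmetric positive definite metric $G$, let $\pi_G=\pi_0+J\delta$, where $\delta$ maximizes $R^\top J\delta$ subject to $\frac12\delta^\top G\delta\le\epsilon_G$. Take $\epsilon_G>0$ small enough that every feasible $\delta$ gives a policy. Pairing also yields the optimality statement in Proposition 4.7 of BSG.

**Proposition 3.6.** *Under Assumption 2.1, if $J$ has full column rank, then $G=J^\top\Sigma J$ minimizes $\mathrm{Risk}(\pi_G)$ over all such metrics and radii.*

Only the choice of $B$ changes; see Appendix A.1.

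## 4 Families of Competing Updates

The results of this section are not needed for Theorem 3.2. Throughout, Assumption 2.1 holds, $\epsilon_\Sigma$ is interior, and $B$ and $Z$ are as in Step 1. We first identify the quadratic geometries that are optimal whatever the true reward.

**Proposition 4.1 (Uniform Equality).** *For $|\mathcal Y|\ge2$ and interior $\epsilon_H$, the following are equivalent:*

1. *$\mathrm{Risk}(\pi_H)=\mathrm{Risk}(\pi_\Sigma)$ for every $r^*$ allowed in Theorem 3.2.*
2. *For some $c>0$, $\|d\|_H^2=c\|d\|_\Sigma^2$ for all $d\in\mathcal T$.*
3. *Almost surely, $d_H(R)$ is a positive multiple of $d_\Sigma(R)$.*

Next, Step 2 never used that the competing region is quadratic. It therefore applies to updates whose failure event is not a half-space.

**Proposition 4.2 (Symmetric Competitors).** *For $r^*$ as in Theorem 3.2, $\mathrm{Risk}(\pi_\Sigma)\le\mathrm{Risk}(\pi)$ in each of the following cases:*

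1. *$\pi=\pi_0+Bu(Z)$, where $u$ is measurable and $u(-z)=-u(z)$ almost everywhere.*
2. *$\pi$ maximizes $R^\top\pi$ over a set of policies $\pi_0+K$, where $K$ is nonempty and compact and $K=-K$.*

The second case includes small total-variation balls and the ratio constraints $|\pi(x,y)/\pi_0(x,y)-1|\le\eta$ with $\eta\le1$. It does not include exact KL balls, which are generally asymmetric. Some restriction on the competitor is necessary, since an update that ignores $R$ and always makes the same improving move has risk zero. Both propositions are proved in Appendix A.

## A Proofs

Theorem 3.2 was proved in full in Section 3. This appendix proves the three propositions, using the same notation.

### A.1 Proof of Proposition 3.6

If $J^\top r^*=0$, every update has risk one. Otherwise put $C=(J^\top\Sigma J)^{-1/2}$, $B=JC$ and $\delta=Cu$. Then $B^\top\Sigma B=I$ and $\mu=B^\top r^*\ne0$. The trust region becomes the ellipsoid $u^\top CGCu\le2\epsilon_G$, which is a ball when $G=J^\top\Sigma J$. Step 2 of the proof of Theorem 3.2 now applies word for word. ∎

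### A.2 Proof of Proposition 4.1

**(1) implies (2).** The map $B^\top$ is onto, so $\mu$ ranges over all nonzero vectors as $r^*$ varies. By Step 3, each of them is an eigenvector of $M$. Hence $M=cI$ for some $c>0$, which is (2).

**(2) implies (3).** Both trust regions are balls in the coordinates $u$, so both updates point along $Z$.

**(3) implies (1).** The laws $\mathcal N(r^*,\Sigma)$ all have the same null sets, so (3) holds for every $r^*$ once it holds for one. Positive multiples of a deviation fail together, so the risks agree. ∎

### A.3 Proof of Proposition 4.2

**Case 1.** The update fails at least once on almost every pair $\{z,-z\}$. This is the only property of the competitor used in (2).

**Case 2.** Since $\pi_0+K$ consists of policies, $K\subset\mathcal T$. Define

$$
h(z)=\max\{z^\top u:\ Bu\in K\}.
$$

This function is finite, convex and even. A finite convex function on Euclidean space is differentiable almost everywhere (Rockafellar, 1970, Theorem 25.5). If $u$ attains the maximum at $z$, then the nonnegative function $z'\mapsto h(z')-z'^\top u$ vanishes at $z$. So $u=\nabla h(z)$ whenever $h$ is differentiable at $z$. Thus $\pi=\pi_0+B\nabla h(Z)$ almost surely. The gradient of the even function $h$ is measurable and odd, and Case 1 applies. ∎
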